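# Global Minimization of the Product-Form Retinex Model: Minimum Cuts for Poisson Fidelity and NP-Hardness for Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** Retinex models that fit an image by a product of reflectance and illumination are nonconvex, and their usual solvers are certified, at best, to reach stationary points. We determine when the global minimum can be computed, for bounded layers with an edge-guided quadratic prior and anisotropic total variation. If the fidelity is convex in the logarithm of the product, as the Poisson fidelity is, one minimum cut finds the global minimum to any inverse-polynomial accuracy. For positive data and layers, and after a small random linear perturbation, each further cut gives one more bit of the Poisson minimizer with high probability. When weights and bounds may vary across pixels, every other regular fidelity makes the problem strongly NP-hard. Finally, the least-squares model is strongly NP-hard even with uniform weights, uniform bounds and no edge guide.

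## I. Introduction

An image taken in weak light is commonly enhanced by splitting it into reflectance and illumination, $S\approx R\circ L$, and brightening the second factor [2]. On a rectangle $V$ of $n$ pixels, the splitting can be posed as

$$
\min_{R,L\in[0,1]^V}E(R,L)=\beta\sum_{p\in V}d(S_p,R_pL_p)+\frac{\alpha}{2}\|\nabla R-\nabla g\|^2+\|\nabla L\|_1. \tag{1}
$$

Here $S\in[0,1]^V$, $g$ is an edge guide, and the last term is the anisotropic total variation (TV). Some upper bound on $L$ is needed: otherwise, for $g=0$, the pair $(S/c,c)$ fits exactly at vanishing cost as $c\to\infty$. The two basic fidelities are

$$
d_{\rm LS}(s,u)=\tfrac12(s-u)^2,\qquad d_{\rm P}(s,u)=u-s-s\log(u/s),
$$

with $d_{\rm P}(0,u)=u$. They model Gaussian and photon-counting noise, respectively.

Least-squares product models are widely used and are solved by alternating schemes [4]–[6]. The general theory of such schemes gives convergence to critical points [7], [8]. Huang, Wu and Zeng [1] start from the product form and regard it as computationally expensive. Following [3], they pass to logarithms, where they impose the two priors in (1) with a learned guide. They also analyze the convergence of an inertial Bregman alternating method to critical points.

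The logarithmic model is a different problem, since its priors act on other variables and it is undefined at black pixels. This leaves open whether the product form is actually hard. We show that the answer depends on the noise model (Table I).

**Table I. Global minimization to inverse-polynomial accuracy.**

| Fidelity | Model (1) | Pixelwise weights and bounds |
|---|---|---|
| Poisson | polynomial | polynomial |
| Least squares | strongly NP-hard | strongly NP-hard |

Our results are the following.

- If $t\mapsto d(s,e^t)$ is convex, one minimum cut solves the model globally to prescribed accuracy (Theorem 1). For Poisson fidelity with fixed weights and layers bounded away from zero, an energy error $\varepsilon$ per pixel costs time $(n/\varepsilon)^{1+o(1)}$.
- For positive Poisson data and layers, and a random linear perturbation, repeated cuts converge linearly to the global minimizer with high probability (Theorem 2).
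- Among regular fidelities, this convexity is necessary for tractability of the model with pixelwise weights and bounds, unless P = NP (Theorem 3).
- Model (1) with least squares is strongly NP-hard for $g=0$ and a fixed $\alpha$, when only $S$ and $\beta$ are inputs (Theorem 4). It is tractable when every nonzero pixel is bright enough relative to the weights (Corollary 1), so dim pixels cause the hardness.

Section II reviews earlier work and the tools we use. Section III gives the model and algorithm. Sections IV and V prove the convergence and hardness results, and Section VI concludes.

## II. Related Works

### A. Global optimization and hardness in imaging

Pairwise submodular energies on ordered labels reduce to minimum cuts [9], [10]. Reordering labels to expose submodularity is studied in [11], and continuous variables are treated in [12]. Our first theorem applies these methods after reversing the order of the illumination. The perturbation argument is a continuous counterpart of the isolation method in smoothed analysis [13]. Its proof uses the sliding-paraboloid idea of elliptic regularity [14].

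NP-hardness is known for planar spin systems in a field [15], for the Potts prior [16], and for rank-one approximation with weights or missing entries [17]. Those results use freely chosen couplings, a nonconvex prior, or a freely chosen observation pattern. Model (1) has none of these. Its priors are convex and uniform, and $R_p$ is multiplied only by $L_p$, so the couplings must be encoded in the image itself. We know of no earlier hardness theorem or polynomial-time global guarantee for it.

### B. Preliminaries

Sums over $pq$ run over adjacent pixels. We write $z=(R,L)$ and $D(R)=\frac12\sum_{pq}(R_p-R_q)^2$. We use three published facts.

- **(F1)** A minimum cut in a network with $M$ arcs and polynomially bounded integer capacities can be found, with high probability, in time $M^{1+o(1)}$ [18].
- **(F2)** Computing the independence number $\operatorname{ind}(G)$ of a cubic planar graph is NP-hard [19].
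- **(F3)** Such a graph can be drawn in polynomial time in a grid of polynomial size, with its edges as internally disjoint grid paths [20].

**Lemma 1** ([9], [10]). *Consider a sum of unary and pairwise functions of variables with at most $K+1$ ordered labels each. Suppose all mixed differences*
$$\Delta f(j,l)=f(j,l)-f(j-1,l)-f(j,l-1)+f(j-1,l-1)$$
*of the pairwise terms are nonpositive. Then one minimum cut minimizes the sum, using $O(K)$ nodes and arcs per variable and $O(K^2)$ arcs per pairwise term.*

*Proof.* Encode a label $x$ by the bits $b_j=\mathbf 1[x\ge j]$, and enforce $b_{j+1}\le b_j$ by arcs of prohibitive capacity. Up to affine terms in the bits, $f$ equals $\sum_{j,l}|\Delta f(j,l)|\,b_j(1-b'_l)$. This is a cut function, and affine terms are represented by terminal arcs. ∎

## III. Edge-Guided Product Model with Algorithm

### A. The model

Many Retinex methods use spatially varying weights [6], or constraints such as $L\ge S$. We therefore also consider the *weighted model*

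$$
E=\sum_p\beta_p\,d(S_p,R_pL_p)+\sum_{pq}\frac{\alpha_{pq}}2(R_p-R_q-g_p+g_q)^2+\sum_{pq}\gamma_{pq}|L_p-L_q|. \tag{2}
$$

The weights are nonnegative, and $R_p\in I_p$, $L_p\in J_p$ for closed intervals $I_p,J_p\subset[0,1]$.

**Remark 1.** Stationarity is a weak guarantee even for Poisson fidelity. In (1), take $g=0$, $\alpha=1$ and a large constant $\beta$. Let $S=1$, except at $\Theta(n)$ nonadjacent interior pixels where $S=0$. At each black pixel fix one of the two factors to zero, and minimize over all other variables.

Comparison with $(1,1)$ shows that both factors exceed $0.9$ at every white pixel. The free factor at a black pixel is a mean or median of its neighbors, so it also exceeds $0.9$. Near this point, raising a zero factor therefore increases $E$. This gives $2^{\Theta(n)}$ local minimizers. The one with $L=0$ at all black pixels costs at least $3.6$ per black pixel, whereas $(S,1)$ costs $2$.

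### B. The minimum-cut scheme

The scheme is stated for $I_p=J_p=[a,1]$, where $1/a$ is a power of two.

> **Algorithm 1** (Minimum cuts with refinement)
>
> Choose a power of two $K\ge1/a$. For $t=0,1,2,\dots$:
> 1. Set $h_t=2^{-t}/K$. The labels of each variable are the multiples of $h_t$ in $[a,1]$. If $t\ge1$, keep only those within $2^{-t}$ of its value in $z^{t-1}$.
> 2. Order the labels of $R$ increasingly and those of $L$ decreasingly.
> 3. Let $z^t$ minimize the energy over these labels, using Lemma 1.

## IV. Convergence Results

**Assumption 1.** At every pixel where neither $I_p$ nor $J_p$ is a single point, $d(S_p,\cdot)$ is $C^2$ on the set of products $I_pJ_p$ and satisfies

$$\partial_u\big(u\,\partial_ud(S_p,u)\big)\ge0. \tag{3}$$

For $u>0$, (3) says that $d$ is convex in $\log u$. Its left side equals $1$ for $d_{\rm P}$ and $2u-S_p$ for $d_{\rm LS}$.

**Theorem 1.** *Suppose that Assumption 1 holds for (2).*

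*(i) Given at most $K+1$ feasible labels per variable, one minimum cut with $O(nK^2)$ arcs minimizes $E$ over these labels. If $E$ is $\Lambda$-Lipschitz in the maximum norm, $K=\lceil\Lambda/\varepsilon\rceil$ therefore suffices to come within $\varepsilon$ of the global minimum.*

*(ii) Suppose that all interval endpoints are multiples of $h$, and that the first two sums in (2) have Hessian at most $HI$. If the labels are the feasible multiples of $h$, the error is at most $Hnh^2/4$.*

*Proof.* A convex function of a difference has nonpositive mixed differences when its two arguments are ordered in the same direction. This covers both priors. For the fidelity,
$$\partial_R\partial_L\,d(S_p,RL)=\partial_u(u\,\partial_ud)\ge0,$$
so its mixed differences are nonpositive once the order of $L$ is reversed. If one factor is fixed, the term is unary. Lemma 1 gives (i).

For (ii), let $z^*$ be a global minimizer. Draw one number $\zeta$ uniformly from $[0,1)$, and round every coordinate to $\hat z_i=h\lfloor z_i^*/h+\zeta\rfloor$. This rounding is feasible, unbiased and order preserving. Hence $\mathbb E|\hat L_p-\hat L_q|=|L_p^*-L_q^*|$.

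Each of the $2n$ coordinates has variance at most $h^2/4$. By Taylor's inequality, the smooth terms increase by at most $Hnh^2/4$ in expectation. ∎

For Poisson fidelity with uniform weights on $[a,1]$, we may take $H=8\alpha+2\beta/a^2$. Fix $a,\alpha,\beta$, let $g\in[0,1]^V$, choose $h\asymp\sqrt\varepsilon$, and round the capacities to inverse-polynomial precision. Then (F1) gives total error $\varepsilon n$ in time $(n/\varepsilon)^{1+o(1)}$.

**Corollary 1.** *Consider (1) with $g\in[0,1]^V$. The following can be done in time polynomial in the input length, $\alpha$, $\beta$ and $1/\varepsilon$.*

*(i) For $d_{\rm P}$, find $z$ with $E(z)\le\min E+\varepsilon$.*

*(ii) For $d_{\rm LS}$, find $z$ with $E(z)\le\min\{E(R,L):R\circ L\ge S/2\}+\varepsilon$. This constrained minimum equals $\min E$ if every pixel satisfies $S_p=0$ or $\beta S_p^2\ge64\alpha+32$.*

*Proof.* Since $\partial_ud_{\rm P}\le1$, raising all coordinates to at least $a$ costs $O((\alpha+\beta)na)$. For inverse-polynomial $a$, the energy has a polynomial Lipschitz constant on $[a,1]^{2n}$. Theorem 1(i) gives (i).

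For (ii), replace $d_{\rm LS}(s,u)$ on $u<s/2$ by
$$\frac{s^2}8-\frac{s^2}4\log\frac{2u}s .$$
The new fidelity is $C^2$ for $u>0$, majorizes $d_{\rm LS}$, satisfies (3), and has derivative at most $1$. The same argument applies to it.

Finally, resetting a pixel to $(S_p,1)$ removes its fidelity cost and increases the priors by at most $8\alpha+4$. If $R_pL_p<S_p/2$, that cost exceeds $\beta S_p^2/8$. Under the stated condition, no minimizer has such a pixel. ∎

High accuracy requires a growth estimate around the minimizer. A random linear term supplies one.

**Lemma 2.** *Let $F$ be continuous on a nonempty compact subset of $[0,1]^n$. Let $\xi$ be uniform on $[-\nu,\nu]^n$, let $0<\chi<1$, and put $\mu=2\nu\chi/n$. With probability at least $1-\chi$, there is a point $x^*$ such that*

$$F(x)-\langle\xi,x\rangle\ge F(x^*)-\langle\xi,x^*\rangle+\tfrac\mu2\|x-x^*\|^2\quad\text{for all feasible }x. \tag{4}$$

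*Proof.* For each $y$, choose a minimizer $x(y)$ of $F(x)-\langle y,x\rangle-\frac\mu2\|x\|^2$. Expanding the square shows that (4) holds with $x^*=x(y)$ and $\xi=T(y):=y+\mu x(y)$.

Adding the optimality inequalities at $y$ and $y'$ gives $\langle x(y)-x(y'),y-y'\rangle\ge0$. Thus $T$ has a $1$-Lipschitz inverse on its image, so it cannot decrease outer measure. It maps $[-\nu,\nu-\mu]^n$ into $[-\nu,\nu]^n$. The set of $\xi$ satisfying (4) is closed, and its probability is therefore at least $(1-\mu/2\nu)^n\ge1-\chi$. ∎

**Theorem 2.** *Consider (1) with Poisson fidelity, layers in $[a,1]$, and $S_p\ge s_0>0$. Let $E_\xi=E-\langle\xi,R\rangle$, with $\xi,\nu,\chi$ as in Lemma 2. There is an explicit $K$ with*
$$K^2=O\big(n+n^2/(\nu\chi)\big)$$
*such that, with probability at least $1-\chi$, the energy $E_\xi$ has a unique global minimizer $z^*$, and Algorithm 1 applied to it satisfies*
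$$\|z^t-z^*\|\le2^{-t-1}\qquad\text{for all }t\ge0.$$
*The implied constant depends only on $a,s_0,\alpha,\beta$.*

*Proof.* Apply Lemma 2 to $F(R)=\min_LE(R,L)$. The energy is $\beta s_0$-strongly convex in $L$, and its only mixed term is $\beta\langle R,L\rangle$. The minimizing $L(R)$ is therefore $1/s_0$-Lipschitz.

Write $\Delta=E_\xi(z)-\min E_\xi$. On the event (4), we have $\|R-R^*\|^2\le2\Delta/\mu$ and $\|L-L(R)\|^2\le2\Delta/(\beta s_0)$. Hence
$$\|z-z^*\|^2\le\Gamma\Delta,\qquad \Gamma=\frac6{\mu s_0^2}+\frac4{\beta s_0}.$$

Let $K$ be the least power of two above $\max\{1/a,\sqrt{\Gamma Hn}\}$. The box searched in round $t$ has endpoints that are multiples of $h_t$. If it contains $z^*$, then Theorem 1, whose proof is unaffected by a linear term, gives
$$\|z^t-z^*\|\le\tfrac12\sqrt{\Gamma Hn}\,h_t\le2^{-t-1}.$$
So the next box contains $z^*$ too, and induction applies. ∎

The zero-mean part of $\xi$ is equivalent to a change of the guide $g$. Its mean is a single scalar bias on the overall reflectance.

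## V. Hardness Results

We call a model *tractable* if its minimum can be approximated within $\varepsilon$ in time polynomial in the input length, $1/\varepsilon$, and the magnitudes of the weights and guide. We call it *strongly NP-hard* if this task is NP-hard with all these quantities polynomially bounded.

### A. General fidelities

Call $d$ *regular* if, for rational $s\in(0,1]$ and $u\in(0,1]$:

- $d(s,\cdot)$ is $C^3$ and is minimized only at $u=s$;
- $d$ can be evaluated to $b$ bits in polynomial time;
- $\partial_ud$ is bounded on $\{u\ge a\}$ for each $a>0$.

**Theorem 3.** *Let $d$ be regular, and consider (2) with positive data and all intervals inside $[a,1]$. If (3) holds for all $s$ and $u$, the model is tractable for every fixed $a>0$. Otherwise it is strongly NP-hard for all sufficiently small $a$.*

*Proof.* The first claim is Theorem 1(i). For the second, write $\phi_s(t)=d(s,e^t)$. We use two base points.

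- For $s<1$, the derivative $\phi_s'$ vanishes at $\log s$ and is positive at some later point. Apply the mean value theorem from the last zero before that point. This gives $(s_A,u_A)$ with $\phi_A'>0$ and $\phi_A''>0$, the derivatives being taken at $\log u_A$.
- The failure of (3) gives $(s_B,u_B)$ with $\phi_B''<0$.

By continuity, take $u_A,u_B\in(0,1)$ rational. Fix a rational $L_0\in(\max\{u_A,u_B\},1)$, and put $R_A=u_A/L_0$ and $R_B=u_B/L_0$.

Draw a cubic planar graph $G$ by (F3), and enlarge the drawing tenfold. Choose a middle pixel of each edge as its *connector*. Removing the connectors leaves one connected net for each vertex. Set $g=R_A$ on nets and $g=R_B$ on connectors. For small $h>0$, restrict these pixels to
$$R=g+hR_Ax,\qquad L=L_0(1+hy),\qquad x,y\in[-1,1].$$

Give weight $h^{-10}$ to both priors along each net. With the same weight, tie $R$ at the connector of $ij$ to net $i$, and tie its $L$ to net $j$. Put a fidelity with datum $s_A$ and a large constant weight $W$ at one pixel of each net. Put a fidelity with datum $s_B$ and weight $1$ at each connector.

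A frozen pixel next to each net supplies linear terms. A TV edge to the value $a$ or $1$ gives any linear term in $y$. A quadratic edge of weight $h$, with a guide value of size $O(1/h)$, gives any linear term in $x$ with coefficient $O(h)$, up to an error $O(h^3)$. All remaining weights are zero.

At a minimizer the tied differences are $O(\sqrt n\,h^5)$, so making the ties exact costs $O(n^3h^5)$. Cancel the linear Taylor terms of the fidelities. Up to a constant and an error $O(nh+n^3h^3)$, the quantity $E/h^2$ becomes

$$W\sum_iq_A(x_i,y_i)+\sum_{ij}q_B(\kappa x_i,y_j)+(\text{linear terms of our choice}),$$

where $\kappa=R_A/R_B$ and
$$q_X(x,y)=\tfrac12\big[\phi_X''(x+y)^2-\phi_X'(x^2+y^2)\big].$$

On $[-1,1]^2$, the function $q_A$ is minimized exactly at $\pm(1,-1)$, and it grows at least linearly with the distance from these corners. Since degrees are bounded, a large constant $W$ forces $x_i=-y_i=\pm1$. Each connector then contributes a constant plus $cx_ix_j$, with $c=\kappa|\phi_B''|>0$.

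Put $\sigma_i=(1+x_i)/2$. Bounded linear terms turn the objective, up to a constant, into
$$4c\sum_{ij}\sigma_i\sigma_j-2c\sum_i\sigma_i,$$
whose minimum is $-2c\operatorname{ind}(G)$. The constant is found by evaluating the configuration $\sigma=0$, and the Taylor coefficients are computed by finite differences. An inverse-polynomial $h$ makes all errors $o(1)$, so (F2) applies. ∎

**Remark 2.** For the divergences with $\partial_ud=u^{r-2}(u-s)$ and rational $r$, the left side of (3) is $u^{r-2}(ru+(1-r)s)$. Thus (3) holds exactly for $0\le r\le1$, the range from Itakura–Saito to Poisson. It fails for $d_{\rm P}(s+b,u+b)$ with any dark current $b>0$.

### B. Least squares without weights or guide

Theorem 3 programs its couplings through the weights, bounds and guide. For least squares, the image alone is enough.

**Theorem 4.** *Consider (1) with $d_{\rm LS}$, $g=0$ and $\alpha=25/12$. There is a constant $C$ such that computing $\min E$ within $n^{-C}$, given $S\in[0,1]^V$ and $\beta$, is NP-hard. This holds even when $\beta$ and a common denominator of the gray levels are at most $n^C$.*

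A black pixel can be explained as paint ($R=0$) or as shadow ($L=0$), and this choice will be a bit. Thin shadows will couple distant bits, and dim pixels at their ends will make the coupling repulsive.

Put $\gamma=12/25$, $\theta=2-\sqrt3$ and $\beta=1/(\gamma\delta)$. After multiplication by $\gamma$, the energy is

$$\mathsf E=\frac1{2\delta}\|S-R\circ L\|^2+P,\qquad P=D(R)+\gamma\|\nabla L\|_1.$$

**The image.** Let $G$ be cubic and planar, with a large number $m$ of vertices. Enlarge its drawing by the factor $5m$ and add a margin of the same size. This fixes $n=\operatorname{poly}(m)$. Set
$$k=\lceil6\log_{1.02}n\rceil,\qquad\eta=1.02^{-k}\le n^{-6},\qquad\delta=(4^{k+1}n)^{-42}.$$
Then $k=O(\log m)$ and $1/\delta=\operatorname{poly}(m)$.

Center a $5\times5$ square at each vertex. The following pixels are called *dark*.

- **Wires.** Three side midpoints of each square lie on drawn edges; call them *ports*. A wire is the pixel path of an edge, from port to port inclusive.
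- **Pools.** These are the other 22 pixels of each square.
- **Stems and tips.** From the fourth side midpoint, a straight stem of $k$ pixels runs outward. One more pixel, the tip, follows it.
- **Moats.** These are the square rings at $\ell_\infty$-distance $m$ from the vertices, excluding the wire pixels that cross them.

The three remaining neighbors of tip $i$ are *gray*, with $S=\rho_i\in[0.64,0.66]$ to be chosen. All other pixels are *white*, with $S=1$.

On dark pixels let $S_p=\gamma\delta t_p$. Here $t_p=10$ on moats and $t_p=5+\tau$ on ports, with $\tau=0$ at one end of each wire and $\tau=3/4$ at the other. Elsewhere $t_p=0$.

**The reference states.** For $\sigma\in\{0,1\}^m$, let $Z_\sigma$ consist of all dark pixels except the tips with $\sigma_i=1$. Define $z^\sigma=(R^\sigma,L^\sigma)$ to be $(S,1)$ outside $Z_\sigma$. On $Z_\sigma$, let $L^\sigma=0$ and let $R^\sigma$ be discrete harmonic. Every stem pixel has two white neighbors, so the maximum principle gives $R^\sigma\ge1/2$ on $Z_\sigma$.

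Let
$$\varphi_\rho(x)=\tfrac32(x-\rho)^2+\tfrac{1-\theta}2(1-x)^2,\qquad e(0,\rho)=\min\varphi_\rho+3\gamma,\qquad e(1,\rho)=\varphi_\rho(0)+\gamma.$$
Since $4-\theta=1/\theta$,

$$e(1,\rho)-e(0,\rho)=\tfrac\theta2(3\rho+1-\theta)^2-2\gamma. \tag{5}$$

On $[0.64,0.66]$ this function has derivative greater than $2$, and it vanishes at $\rho^*\approx0.648$.

The proof uses three lemmas. Call a configuration *exact* if it equals $(S,1)$ on white and gray pixels and has $RL=0$ on dark pixels.

**Lemma 3.** *There is a number $B_0$, independent of $\sigma$, such that $B(\sigma)=B_0+\sum_ie(\sigma_i,\rho_i)$ satisfies $|P(z^\sigma)-B(\sigma)|\le m\eta$. Moreover, let $z$ be exact, and set $\sigma_i=1$ precisely when $L>0$ at tip $i$. If $L>0$ at a dark pixel other than a tip, then*
$$P(z)\ge B(\sigma)-m\eta+1/56.$$

*Proof.* Consider any exact configuration and write $w=1-R$. At dark pixels, $L>0$ implies $w=1$, so $L\le w^2$.

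Let $B_0$ be the cost of the gray–white edges plus $\gamma$ for each dark–white edge. The remaining cost of a dark–white edge is $\frac12w^2-\gamma L\ge w^2/50$.

Number a tip $0$ and its stem $1,\dots,k$. Assign to stem pixel $j$ the cost
$$c_j=\tfrac12(w_{j-1}-w_j)^2+\gamma|L_{j-1}-L_j|+w_j^2-2\gamma L_j,$$
and put $\Pi_j=\frac{1-\theta}2w_j^2+\gamma L_j\le w_j^2$. Then $c_j\ge w_j^2/25\ge\Pi_j/25$. Completing the square and using $(1-\theta)^2=2\theta$, we also get

$$
c_j\ge\Pi_{j-1}-\Pi_j+\frac{(w_j-\theta w_{j-1})^2}{2\theta}-2\gamma L_j
\ge\Pi_{j-1}-\Pi_j+\tfrac1{25}\mathbf 1[L_j>0]. \tag{6}
$$

Let $T_j=\sum_{l>j}c_l$. Some $j\in\{0,\dots,k\}$ satisfies $\Pi_j\le T_j/2+\eta$. Otherwise $T_{j-1}+2\eta\ge1.02\,(T_j+2\eta)$ for every $j\ge1$, which gives the contradiction $\Pi_0>\eta\,1.02^k=1$. Summing (6) up to such a $j$ yields
$$\sum_{l=1}^kc_l\ge\Pi_0-\eta+\tfrac1{50}\#\{l\ge1:L_l>0\}.$$

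The three tip–gray edges, together with $\Pi_0$, contribute
$$\varphi_{\rho_i}(R_0)+3\gamma-2\gamma L_0\ge e(\sigma_i,\rho_i).$$

All other remaining costs are nonnegative. Every dark pixel outside the stems and tips is joined, by at most three edges avoiding the stems, to a dark pixel with a white neighbor. If $w=1$ at the start of this path, Cauchy–Schwarz shows that the path and that white edge cost at least $1/(2(3+25))=1/56$. This proves both lower bounds.

For the upper bound, take $L=L^\sigma$ and give each tip the reflectance that attains $e(\sigma_i,\rho_i)$. Put $w_j=\theta^jw_0$ on its stem and $w=0$ on the other dark pixels. The cost is at most $B(\sigma)+m\theta^{2k}\le B(\sigma)+m\eta$, and the harmonic extension costs no more. ∎

Define the energy of a bit string by

$$\mathcal E(\sigma)=\min\{\mathsf E(z):z\text{ feasible},\ \|z-z^\sigma\|_\infty\le\delta^{1/7},\ R=R^\sigma\text{ on }Z_\sigma\}. \tag{7}$$

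We have $\mathsf E(z^\sigma)=P(z^\sigma)+O(n\delta)$, and $P$ is $O(n)$-Lipschitz. Lemma 3 therefore gives

$$\mathcal E(\sigma)=B(\sigma)+O(n^{-5}). \tag{8}$$

**Lemma 4.** $\min\mathsf E=\min_\sigma\mathcal E(\sigma)+O(n\delta^2)$.

*Proof.* Clearly $\min\mathsf E\le\min_\sigma\mathcal E(\sigma)$. For the converse, let $z$ be a global minimizer. At a pixel with $RL>S$, either factor can be decreased, so optimality gives

$$\max\{R,L\}\,(RL-S)\le4\delta. \tag{9}$$

At a white or gray pixel, comparison with $(S,1)$ gives $(S-RL)^2\le8\delta$, and hence $R,L\ge1/2$. If $RL<S$, one factor can be increased, which gives $S-RL\le8\delta$. Together with (9), this shows $|S-RL|\le8\delta$. In particular, $R,L\ge1-8\delta$ at white pixels.

Suppose a gray pixel has $R=x>\rho$, and reset it to $(\rho,1)$. This increases $D$ by at most $2(x-\rho)(2-\rho-x)$. Since three neighbors are white, it decreases the TV term by at least $2\gamma(x-\rho)/x-O(\delta)$. But
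$$x(2-\rho-x)\le(1-\rho/2)^2\le0.4624<\gamma,$$
so optimality forces $x-\rho=O(\delta)$. Thus $z=(S,1)+O(\delta)$ on all white and gray pixels.

At a dark pixel, $S\le5\delta$. By (9), the smaller factor is $O(\delta^{1/3})$, and it is $O(\delta)$ if the larger factor is at least $1/3$. Set each smaller factor to zero, and reset the white and gray pixels to $(S,1)$. We obtain an exact configuration $\bar z$ with
$$P(\bar z)\le P(z^\sigma)+O(n\delta^{1/3})\quad\text{for every }\sigma.$$

Take the $\sigma$ associated with $\bar z$. By Lemma 3, $\bar L=0$ on $Z_\sigma$. Harmonicity of $R^\sigma$ then gives
$$P(\bar z)-P(z^\sigma)=D(\bar R-R^\sigma)+2\gamma\sum_{i:\sigma_i=1}(1-\bar L_{{\rm tip}\,i}).$$
Every dark pixel is within four steps of a white one, so $D(v)\ge c\|v\|^2$ for $v$ supported on $Z_\sigma$. Consequently $R\ge1/3$ on $Z_\sigma$, and $L\ge1-\delta^{1/7}$ on the other tips. Thus $L=O(\delta)$ on $Z_\sigma$, and $R=R^\sigma+O(\delta)$ outside it.

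Finally, let $v=R-R^\sigma$ on $Z_\sigma$ and $v=0$ elsewhere. The pair $(R-v,L)$ is admissible in (7). On $Z_\sigma$, the entries of the gradient of $D$ at $R-v$ are $O(\delta)$, and each fidelity term is $O(\delta)$-Lipschitz in $R_p$. Therefore
$$\mathsf E(R,L)-\mathsf E(R-v,L)\ge c\|v\|^2-O(\delta\sqrt n\,\|v\|)\ge-O(n\delta^2).\qquad∎$$

Call a quantity *negligible* if it is $O(e^{-cm})$ for some constant $c>0$. Polynomial factors preserve this property.

Let $\psi_i(p)$ be the probability that a simple random walk from a dark pixel $p$ reaches tip $i$ before any white pixel or other tip. The walk is stopped with probability bounded below in every four steps, so $\psi_i$ decays exponentially with distance.

Let $\omega$ be the value of $\psi_1$ at the pool pixel adjacent to stem $1$. Then $4^{-k-1}\le\omega\le2^{-k}$. The vertex neighborhoods of radius $2m$ are congruent, so $\psi_i=\Theta(\omega)$ on the ports of vertex $i$ and $\psi_i=O(\omega)$ on its pool.

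**Lemma 5.** *Let $f_i=\mathcal E(\mathbf e_i)-\mathcal E(0)$, where $\mathbf e_i$ is the $i$th unit vector. Up to a negligible error,*

$$\mathcal E(\sigma)=\mathcal E(0)+\sum_if_i\sigma_i+\sum_{ij\in G}J_{ij}\sigma_i\sigma_j,\qquad J_{ij}\ge c\,\delta\omega^2/n. \tag{10}$$

*Changing the levels $\rho_j$, $j\ne i$, by at most $r$ changes $f_i$ by $O(r\delta\omega^2)$ plus a negligible error.*

*Proof.* On dark pixels, $1-R^\sigma=\sum_ix_i\psi_i$, where $x_i$ is the value at tip $i$. If $\sigma_i=1$, then $x_i=1$. Otherwise, up to a negligible error,
$$x_i=\frac{3(1-\rho_i)}{4-\psi_i(\text{first stem pixel})}\le0.36,$$
which is $1$-Lipschitz in $\rho_i$. The minima below depend on the frozen reflectances with polynomial Lipschitz constants, so negligible changes in those values may be ignored.

*Separating the bright pixels.* In (7), the TV term on an edge leaving $Z_\sigma$ is linear, since the sign of the difference is fixed. The problem therefore separates into a part on $Z_\sigma$ and parts on the components of its complement.

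Each such component lies inside one moat ring or outside all of them. Up to a negligible error, its minimum thus depends on at most one pair $(\sigma_i,\rho_i)$. The same holds for each frozen term of $D$.

On $Z_\sigma$, put $L=\gamma\delta\ell$. The remaining energy is $\gamma^2\delta$ times

$$\sum_{p\in Z_\sigma}\Big[\tfrac12(t_p-R_p\ell_p)^2-b_p\ell_p\Big]+\sum_{pq\subset Z_\sigma}|\ell_p-\ell_q|, \tag{11}$$

where $b_p$ counts the neighbors outside $Z_\sigma$. Since $R_p\ge1/2$, minimizers have $\ell=O(1)$, and the upper bound in (7) is inactive.

*Separating the wires.* Replace $|\ell_p-\ell_q|$ by $\ell_{\rm port}-\ell_{\rm pool}$ on port–pool edges, and by $\ell_{\rm moat}-\ell_{\rm wire}$ on moat–wire edges. This can only lower (11). It splits the problem into wires, moat arcs, and pools with their stems and tips. We check that the separate minimizers respect these orders, so that nothing is lost.

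On a wire with $N$ pixels, let $F_p$ be minus the derivative of the unary term at $\ell_p=2$:
$$F_p=2(1-R_p^2)\ \text{ in the interior},\qquad F_p=(5+\tau)R_p-2R_p^2-3\ \text{ at a port}.$$
Put $F=\sum F_p$ and $A=\sum R_p^2$. The partial sums of $F_p-R_p^2F/A$ along the wire have absolute value at most $3/4+O(\omega)<1$. This is the subgradient condition for the constant $\ell=2+F/A=2+O(1/m)$ to be optimal. The minimum is

$$W_{ij}=(\text{value at }\ell\equiv2)-\frac{F^2}{2A}. \tag{12}$$

On a moat, optimality at a single pixel gives $R_p(10-R_p\ell_p)\le4$, so $\ell_p\ge5$.

In a pool, let $U$ be the set where $\ell$ is largest. The pool is connected, each of its pixels has at most two outside neighbors, and it has 26 outside edges in all. If the maximum is positive, lowering $\ell$ on $U$ therefore gives
$$\sum_{p\in U}R_p^2\ell_p\le2|U|-1.$$
Hence $\ell\le2-1/22+O(\omega)$ on the pool. Both orders are verified.

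Only the terms (12) can now depend on two vertices.

*The sign of the coupling.* Near a port, $\psi_i$ satisfies $\psi_{l-1}+\psi_{l+1}=4\psi_l$ along the wire. Up to negligible errors, we may thus take
$$R_l=1-x_i\,\psi_i(\text{port})\,\theta^l$$
on the half of the wire nearer to $i$, where $l$ is the distance from the port. Then $F$, $A$ and the first term of (12) are each a function of $x_i$ plus a function of $x_j$. Moreover, $F=O(1)$, $A=N+O(1)$, $\partial_{x_i}A=O(\omega)$, and
$$\partial_{x_i}F=\psi_i(\text{port})\Big(\frac{4\theta}{1-\theta}-1-\tau+O(\omega)\Big).$$

Now $4\theta/(1-\theta)-1=2\sqrt3-3\approx0.464$. This derivative is therefore positive at the end with $\tau=0$ and negative at the end with $\tau=3/4$. Hence, on $[0,1]^2$,
$$\partial_{x_i}\partial_{x_j}W_{ij}=-\frac{\partial_{x_i}F\,\partial_{x_j}F}{A}+O(\omega^2/N^2)\in[\,c\,\omega^2/n,\ C\omega^2\,],$$
because $m\le N\le n$. Integrating this mixed derivative and multiplying by $\gamma^2\delta$ proves both claims. ∎

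*Proof of Theorem 4.* We can compute $\mathcal E(\sigma)$ for any given $\sigma$ to inverse-polynomial accuracy in polynomial time. Indeed, (7) is an instance of (2) in which $R$ is fixed on $Z_\sigma$ and $RL\ge S/2$ elsewhere. Assumption 1 holds, so Theorem 1(i) applies. The values $R^\sigma$ and $\omega$ come from linear systems.

Put $\lambda=\delta\omega^2/n^2$, so that $J_{ij}\ge2\lambda$. For each $i$, fix the other gray levels in $[\rho^*-n^{-4},\rho^*+n^{-4}]$, and let $\rho_i$ cross this interval. By (5) and (8), $f_i$ passes from below $-\lambda$ to above $-\lambda$. Its Lipschitz constant is polynomial. A search over a rational grid of polynomial size therefore finds $\rho_i$ with
$$|f_i+\lambda|\le\lambda/(20m).$$

Now use all the selected levels together. By Lemma 5, each $f_i$ changes by only $O(\lambda/n^2)$, so $|f_i+\lambda|\le\lambda/(10m)$ for every $i$.

Since $J_{ij}\ge2\lambda$, the function $-\lambda\sum\sigma_i+\sum J_{ij}\sigma_i\sigma_j$ has minimum $-\lambda\operatorname{ind}(G)$. Also $n\delta^2=o(\lambda)$. Lemmas 4 and 5 now give
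$$\big|\min\mathsf E-\mathcal E(0)+\lambda\operatorname{ind}(G)\big|\le\lambda/4.$$

Knowing $\min\mathsf E$ and $\mathcal E(0)$ within $\lambda/10$ thus determines $\operatorname{ind}(G)$. The numbers $1/\lambda$ and $\beta$, and a common denominator of the gray levels, are polynomially bounded. The theorem follows from (F2). ∎

Exchanging the names of the two layers gives the same theorem for TV on the reflectance and a quadratic prior on the illumination.

## VI. Conclusion

For regular fidelities, and unless P = NP, the weighted product-form Retinex model is tractable exactly when the fidelity is convex in the logarithm of the product. The Poisson model can therefore be minimized globally despite having exponentially many local minimizers. The least-squares model is strongly NP-hard even with uniform weights and no guide.

These results concern bounded layers and anisotropic TV. We have not treated the forward-difference isotropic TV. Theorem 4 lets $\beta$ grow with the image and does not impose $L\ge S$, and we leave hardness under either restriction open. The running times are asymptotic, and we make no claim about the visual quality of global minimizers.

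## References

[1] C. Huang, Z. Wu, and T. Zeng, "Edge-guided low-light image enhancement with inertial Bregman alternating linearized minimization," arXiv:2403.01142, 2024.

[2] E. H. Land, "The retinex theory of color vision," *Sci. Amer.*, 1977.

[3] M. K. Ng and W. Wang, "A total variation model for Retinex," *SIAM J. Imaging Sci.*, 2011.

[4] X. Fu et al., "A probabilistic method for image enhancement with simultaneous illumination and reflectance estimation," *IEEE Trans. Image Process.*, 2015.

[5] M. Li, J. Liu, W. Yang, X. Sun, and Z. Guo, "Structure-revealing low-light image enhancement via robust Retinex model," *IEEE Trans. Image Process.*, 2018.

[6] J. Xu et al., "STAR: A structure and texture aware Retinex model," *IEEE Trans. Image Process.*, 2020.

[7] J. Bolte, S. Sabach, and M. Teboulle, "Proximal alternating linearized minimization for nonconvex and nonsmooth problems," *Math. Program.*, 2014.

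[8] T. Pock and S. Sabach, "Inertial proximal alternating linearized minimization (iPALM) for nonconvex and nonsmooth problems," *SIAM J. Imaging Sci.*, 2016.

[9] H. Ishikawa, "Exact optimization for Markov random fields with convex priors," *IEEE Trans. Pattern Anal. Mach. Intell.*, 2003.

[10] D. Schlesinger and B. Flach, "Transforming an arbitrary minsum problem into a binary one," Tech. Rep., TU Dresden, 2006.

[11] D. Schlesinger, "Exact solution of permuted submodular MinSum problems," in *Proc. EMMCVPR*, 2007.

[12] F. Bach, "Submodular functions: From discrete to continuous domains," *Math. Program.*, 2019.

[13] R. Beier and B. Vöcking, "Typical properties of winners and losers in discrete optimization," *SIAM J. Comput.*, 2006.

[14] L. A. Caffarelli and X. Cabré, *Fully Nonlinear Elliptic Equations*. AMS, 1995.

[15] F. Barahona, "On the computational complexity of Ising spin glass models," *J. Phys. A*, 1982.

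[16] Y. Boykov, O. Veksler, and R. Zabih, "Fast approximate energy minimization via graph cuts," *IEEE Trans. Pattern Anal. Mach. Intell.*, 2001.

[17] N. Gillis and F. Glineur, "Low-rank matrix approximation with weights or missing data is NP-hard," *SIAM J. Matrix Anal. Appl.*, 2011.

[18] L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, and S. Sachdeva, "Maximum flow and minimum-cost flow in almost-linear time," in *Proc. FOCS*, 2022.

[19] B. Mohar, "Face covers and the genus problem for apex graphs," *J. Combin. Theory Ser. B*, 2001.

[20] L. G. Valiant, "Universality considerations in VLSI circuits," *IEEE Trans. Comput.*, 1981.
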